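# How Much Dimension Can Ordinal Spreads Certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sort the pairwise distances of $N$ points in decreasing order and record the rank at which each new point first appears. Tabaghi, Peng, Milenkovic and Dokmanić introduced these ranks, the *ordinal spreads*, to bound the dimension of the underlying space form. Their bound never exceeds $O(\log N)$, and it gives nothing in hyperbolic space. We determine how far it can be improved. In each of the Euclidean, spherical and hyperbolic geometries, the largest dimension that the spreads of $N$ points can certify is $N-\Theta(N^{1/4})$. With only $k$ spreads, $2\le k\le\frac12\log_2N$, it is $4^k\log N$ up to a factor $O(k)$. Two spreads already give an ordinal capacity that separates all hyperbolic dimensions, and we express it exactly as a strict kissing number. We also obtain $N$ points in the hyperbolic plane whose distance comparisons require $N-O(N^{1/4})$ Euclidean dimensions.

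## 1 Introduction

An embedding algorithm has to be told which space to use. When the data are distance comparisons, as in nonmetric scaling [1], that choice must be made from the order of the distances alone. It is therefore useful to have short summaries of this order that provably rule out low-dimensional spaces.

Tabaghi et al. [2] proposed such a summary. The $n$-th ordinal spread $\alpha_n$ is the number of largest distances one must read before $n$ different points have appeared. It is at most $\binom{n-1}{2}+1$. The *ordinal capacity* of a space is the largest $N$ for which $N$ of its points attain this bound with $n=N$. They showed that the capacity grows exponentially with the dimension of a Euclidean or spherical space, so the resulting dimension bound is at most logarithmic in $N$. They also showed that every hyperbolic space has infinite capacity, and suggested that patterns involving several indices might separate hyperbolic dimensions.

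This leads to the question: *how large a dimension can any argument deduce from ordinal spreads?* Our results are the following.

1. We define a two-index ordinal capacity. It is finite for hyperbolic spaces and strictly increasing in the dimension (Theorem 1).
2. We give an explicit vector of spreads that forces dimension $N-O(N^{1/4})$ in all three geometries. Conversely, we realize every possible vector of spreads in dimension $N-\lfloor N^{1/4}/13\rfloor$ (Theorem 2).
3. We show that $k$ spreads can force the dimension needed for about $N$ unit vectors with inner products of order $2^{-k}$, and no more. Each additional spread thus multiplies the certifiable dimension by about four (Theorem 3).

All proofs are in the Supplement.

### 1.1 Related Works

Bilu and Linial [3] studied the Euclidean dimension needed to realize an arbitrary strict order of the distances among $N$ points. They placed it between $\lfloor N/2\rfloor$ and $N$. Dimension $N-2$ always suffices [4], but the matching lower bound claimed in [4] was withdrawn following [5]. The recent account of Maldonado et al. [6] records $\lfloor N/2\rfloor+1$ as the best lower bound. Theorem 2 gives $N-O(N^{1/4})$. It does so from only the $N$ spreads of the order, and in curved spaces as well.

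Trees embed in the hyperbolic plane with distortion arbitrarily close to one [7]. For trees of maximum degree $\Delta$, the Euclidean lower bound in [2] is $\Omega(\log\Delta)$. Bläsius et al. [8] compare Euclidean and hyperbolic dimension for a single distance threshold, using the same standard transfers between geometries that we use.

Our lower bounds start from a hyperbolic form of the two-cluster inequality of Maehara and Deza–Maehara; see [9] and [6, Lemma 3.2]. The closest earlier use is in [6], where one application of that inequality forces a second point set to be nearly equidistant. We iterate it within a single point set. Bounding the rank of a perturbed identity matrix is a standard technique [3, 10], as is realizing an order by perturbing a regular simplex [3, 4].

## 2 The Ordinal Spread Vector

*Preliminaries.* We write $\mathbb G\in\{\mathbb E,\mathbb S,\mathbb H\}$ for a geometry and $\mathbb G^d$, $d\ge2$, for its space forms. Rescaling does not affect comparisons, so the magnitude of the curvature is irrelevant. Throughout, $N\ge4$ and $[N]=\{1,\dots,N\}$.

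A *list* on $[N]$ is a linear order of its $\binom N2$ pairs. Distinct points $x_1,\dots,x_N$ *realize* a list if their distances are nonincreasing along it. They realize it *strictly* if the distances are decreasing.

> **Definition 1** ([2]). The $n$-th ordinal spread $\alpha_n$ of a list is the least $r$ such that its first $r$ pairs cover at least $n$ indices. We call $\alpha=(\alpha_1,\dots,\alpha_N)$ a *spread vector*.

> **Definition 2.** For a spread vector $\alpha$ and $I\subseteq[N]$, let $\dim_{\mathbb G}(\alpha,I)$ be the least $d\ge2$ such that $\mathbb G^d$ realizes some list whose spread vector agrees with $\alpha$ on $I$. The *dimension certifiable by $k$ spreads* is
> $$D_{\mathbb G}(N,k)=\max_{\alpha}\ \max_{|I|\le k}\ \dim_{\mathbb G}(\alpha,I).$$

Thus $\dim_{\mathbb G}(\alpha,I)$ is the best valid lower bound that can be computed from $(\alpha_n)_{n\in I}$. Our lower bounds allow ties and our constructions are strict, so the results hold under either convention. The definition concerns one sample. It does not cover the statistical tests in [2], which compare distributions of spreads over many subsamples.

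A pair in a list introduces at most two new indices. We say that a *double arrival* occurs if $\alpha_n=\alpha_{n+1}$ for some $n\ge3$. Without one, spreads cannot detect hyperbolic dimension.

> **Proposition 1.** Every spread vector with $\alpha_2<\alpha_3<\dots<\alpha_N$ is attained strictly by the leaves of a weighted star, and by $N$ points of $\mathbb H^2$.

## 3 The Two-Index Ordinal Capacity

Proposition 1 suggests refining the ordinal capacity by requiring a double arrival as late as possible.

> **Definition 3.** The two-index ordinal capacity $K_2(S)$ of a metric space $S$ is the supremum of those $N$ for which $S$ realizes a list on $[N]$ with $\alpha_{N-1}=\alpha_N=\binom{N-2}{2}+1$.

Equivalently, $S$ contains distinct points $a,b,x_1,\dots,x_{N-2}$ with
$$\max\{d(x_i,a),d(x_i,b)\}\le d(a,b)\le d(x_i,x_j)\qquad(i\ne j).\tag{1}$$

> **Theorem 1.** Let $\tau_m$ be the largest number of unit vectors in $\mathbb R^m$ with pairwise inner products strictly below $\frac12$. For every $d\ge2$,
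> $$K_2(\mathbb H^d)=\tau_{d-1}+2.$$

For $d=2,3,4$ the values are $4,7,14$. Adding two poles shows that $\tau_{m+1}\ge\tau_m+2$, so this capacity determines $d$. A volume comparison gives $\tau_m\le3^m$.

The reason for finiteness is geometric. A hyperbolic ball of radius $r$ holds arbitrarily many $r$-separated points as $r$ grows. Condition (1) confines the points to an intersection of two such balls, which has radius only $r/2+O(1)$.

## 4 The Dimension Certified by All Spreads

Consider the two spread vectors
$$\bar\alpha_n=\binom{n-1}{2}+1\quad(n\in[N]),\qquad\qquad\beta=(\bar\alpha_1,\dots,\bar\alpha_{N-1},\bar\alpha_{N-1}).$$
The first belongs to the list $12,13,23,14,24,34,\dots$, in which every index arrives as late as possible. For the second, list the pairs of $[N-2]$ in this way, then $\{N-1,N\}$, then the rest.

> **Theorem 2.** There is an absolute constant $C$ such that, in each geometry $\mathbb G$,
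> $$N-CN^{1/4}\ \le\ \dim_{\mathbb G}(\beta,[N])\ \le\ D_{\mathbb G}(N,N)\ \le\ N-\Big\lfloor\frac{N^{1/4}}{13}\Big\rfloor.$$
> For $\mathbb G\in\{\mathbb E,\mathbb S\}$, the lower bound also holds with $\bar\alpha$ in place of $\beta$.

Informally, the exponent arises as follows. These spread vectors confine the distances from each point to its predecessors to a window, and successive windows do not overlap. Apart from the first $s$ and last $s$ windows, their total relative width is only $O(1/s)$. A point needs a window of width about $N^{-1/2}$ to avoid using a new dimension. Hence $O(s+\sqrt N/s)$ dimensions can be saved, and $s=N^{1/4}$ balances the two terms.

### 4.1 Euclidean Embedding Dimension of Trees

Applying Proposition 1 and Theorem 2 to $\bar\alpha$ gives an asymptotically maximal separation between the geometries.

> **Corollary 1.** There is a strict order of the distances among $N$ points that is realized by the leaves of a weighted star and in $\mathbb H^2$, but requires Euclidean and spherical dimension $N-O(N^{1/4})$.

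One may take the edge weights $2^{N+1}-2^i$, $i\in[N]$. The bounds of [2] give only order $\log N$ for this star.

## 5 The Dimension Certified by a Few Spreads

Let $\mu(n,\eta)$ be the least dimension containing $n$ unit vectors whose pairwise inner products are at most $\eta$ in absolute value.

> **Theorem 3.** In each geometry $\mathbb G$, for $10\le k\le\frac12\log_2N$,
> $$\mu\big(\lceil N/2\rceil,2^{7-k}\big)-1\ \le\ D_{\mathbb G}(N,k)\ \le\ \mu\big(3N,2^{-k-12}\big).$$
> The upper bound holds for every $k\ge1$. There are absolute constants $c,C>0$ such that, for $2\le k\le\frac12\log_2N$,
> $$c\,\frac{4^k\log N}{k}\ \le\ D_{\mathbb G}(N,k)\ \le\ C\,4^k\log N.$$

The logarithmic order of the bound in [2] is therefore optimal for any fixed number of spreads. Certifying dimension $\Omega(N)$ is possible with $\lfloor\frac12\log_2N\rfloor$ spreads, and requires $\frac12\log_2N-O(\log\log N)$ of them. We do not remove the factor $k$ in the second display. It comes entirely from the classical estimates for $\mu$.

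---

# SUPPLEMENTARY MATERIALS

## 6 Proofs of Theorems and Propositions

**Notation.** Let $[x,y]=x_0y_0-\sum_{i\ge1}x_iy_i$. We use the model $\mathbb H^d=\{x\in\mathbb R^{d+1}:[x,x]=1,\ x_0>0\}$, in which $\cosh d(x,y)=[x,y]$. For points $x_i\in\mathbb H^d$, put
$$M_{ij}=\cosh d(x_i,x_j)-1.$$
This matrix has zero diagonal and rank at most $d+2$. *Column $j$* means the set of pairs $\{i,j\}$ with $i<j$. Logarithms without a base are natural, and implied constants are absolute.

We use two standard transfers.

- **(T1)** A list strictly realized in $\mathbb E^d$ is strictly realized in $\mathbb S^d$ and $\mathbb H^d$. Shrink the configuration and apply an exponential map.
- **(T2)** A list realized in $\mathbb E^d$ or $\mathbb S^d$ is realized in $\mathbb H^{d+1}$. For $\mathbb E^d$, the map $x\mapsto(1+\frac12\|x\|^2,\,x,\,\frac12\|x\|^2)$ gives $M_{ij}=\frac12\|x_i-x_j\|^2$. For $\mathbb S^d$, use $x\mapsto(\sqrt2,x)$.

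If $\alpha_n=\binom{n-1}2+1$ with $n\ge3$, then the first $\binom{n-1}2$ pairs cover at most $n-1$ indices. They are therefore exactly the pairs of an $(n-1)$-set. The sets obtained from different such $n$ are nested, and we always relabel them as $[n-1]$.

### 6.1 Proof of Proposition 1

We choose reals $w_1>\dots>w_N$ with distinct pair sums, so that $w_1+w_n$ is the $\alpha_n$-th largest sum for each $n\ge2$. Start with any $w_1>w_2$.

Suppose $w_1,\dots,w_{n-1}$ have been chosen. Since $\alpha_{n-1}<\alpha_n\le\binom{n-1}2+1$, there is an open interval of values $w_n<w_{n-1}$ for which exactly $\alpha_n-1$ old sums exceed $w_1+w_n$. Choose a generic value in it. All other new sums are smaller than $w_1+w_n$, so the previously prescribed ranks do not change.

Add a constant to make all the $w_i$ positive. The star with these edge weights has leaf distances $w_i+w_j$, and hence spread vector $\alpha$.

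In $\mathbb H^2$, fix $N$ distinct rays from one point and place $x_i$ at distance $tw_i$ along the $i$-th ray. The law of cosines gives $d(x_i,x_j)=t(w_i+w_j)+o(t)$ as $t\to\infty$. For large $t$, the order is that of the star. ∎

### 6.2 Proof of Theorem 1

Suppose (1) holds in $\mathbb H^d$. Put $c=[a,b]>1$, $\rho=c/(2c+1)<\frac12$, and $V=\operatorname{span}(a,b)$. The Lorentzian complement $V^\perp$ is a Euclidean space of dimension $d-1$ with inner product $u\cdot u'=-[u,u']$.

Write $x_i=v_i+u_i$ with $v_i\in V$ and $u_i\in V^\perp$. Then $\|u_i\|=f(v_i)$, where $f(v)=\sqrt{[v,v]-1}$. Moreover, $v_i$ lies in the compact convex set
$$\Omega=\{v\in V:\ [v,v]\ge1,\ \ 0<[v,a]\le c,\ \ 0<[v,b]\le c\}.$$
The extreme points of $\Omega$ are the corner $w=c(a+b)/(c+1)$ and the points of the geodesic segment from $a$ to $b$.

The function $f$ is concave on $\Omega$, because the set of $(v,t)$ with $v$ future-directed and $[v,v]\ge1+t^2$ is convex. Hence
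$$\Phi(v,v')=[v,v']-c-\rho f(v)f(v')$$
is convex in each argument separately. Its maximum on $\Omega^2$ is attained at a pair of extreme points.

If $v$ is on the segment, then $v=\lambda a+\lambda'b$ with $\lambda,\lambda'\ge0$ and
$$1=\lambda^2+\lambda'^2+2c\lambda\lambda'\ge(\lambda+\lambda')^2.$$
Thus $[v,v']\le c$ for all $v'\in\Omega$, with strict inequality if $v\ne a,b$. In particular, $\Phi(v,v')\le0$. At the corner,
$$[w,w]-c=\frac{c(c-1)}{c+1},\qquad f(w)^2=\frac{(2c+1)(c-1)}{c+1},$$
so $\Phi(w,w)=0$. Therefore $\Phi\le0$ on $\Omega^2$.

For $i\ne j$ we have $c\le[x_i,x_j]=[v_i,v_j]-u_i\cdot u_j$, and so
$$u_i\cdot u_j\le\rho\,\|u_i\|\,\|u_j\|.$$
No $u_i$ vanishes: otherwise $x_i$ would be interior to the segment, giving $[x_i,x_j]<c$. Normalizing the $u_i$ yields $N-2\le\tau_{d-1}$.

Conversely, take $\tau_{d-1}$ unit vectors $u_i$ with inner products below $\frac12$. Choose $c$ so large that all these inner products are below $\rho$, and regard the $u_i$ as vectors in $V^\perp$. The points $x_i=w+f(w)u_i$ satisfy $[x_i,a]=[x_i,b]=c<[x_i,x_j]$, which gives (1). Replacing $w$ by $(1-\delta)w$ for small $\delta>0$ and then perturbing makes the realization strict. ∎

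### 6.3 Proof of Theorem 2

#### 6.3.1 Lower bound

**Lemma 1.** *Let $A,B$ be disjoint sets of distinct points in $\mathbb H^d$, each of size at least two. Suppose the off-diagonal entries of $M$ are at least $p>0$ within $A$, at least $q>0$ within $B$, and at most $r$ between $A$ and $B$. Then*
$$r^2\ge pq\Big(1-\frac1{|A|}\Big)\Big(1-\frac1{|B|}\Big).$$
*In particular,*
$$\log\frac pq\ \ge\ 2\log\frac pr-\frac1{|A|-1}-\frac1{|B|-1}.\tag{2}$$

*Proof.* Let $x_A,x_B\in\mathbb R^{d+1}$ be the averages of the two sets. They are future-directed timelike vectors. Put $p'=p(1-1/|A|)$ and $q'=q(1-1/|B|)$. The reverse Cauchy–Schwarz inequality gives
$$1+r\ge[x_A,x_B]\ge\sqrt{[x_A,x_A][x_B,x_B]}\ge\sqrt{(1+p')(1+q')}\ge1+\sqrt{p'q'}.$$
For (2), take logarithms and use $\log\frac m{m-1}\le\frac1{m-1}$. ∎

Under (1), apply the lemma to $A=\{x_i,x_j\}$ and $B=\{a,b\}$, with $p=M_{ij}$ and $q=r=M_{ab}$. This gives
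$$M_{ab}\le M_{ij}\le4M_{ab}.\tag{3}$$

**Lemma 2.** *Let $x_1,\dots,x_n\in\mathbb H^d$ be distinct. Suppose every distance in a column is at least every distance in any later column. Suppose also that the off-diagonal entries of $M$ are within a factor $4$ of one another. Then $d\ge n-O(n^{1/4})$.*

*Proof.* We may assume that $n$ is large. Rescale $M$ so that its off-diagonal entries lie in $[1,4]$. This affects neither its rank nor (2). Put $t_j=\min_{i<j}M_{ij}$ for $j\ge2$, and $t_1=t_2$. Then
$$t_j\le M_{ij}\le t_{j-1}\qquad(i<j).$$

*Step 1: the $t_j$ are nearly constant away from the ends.* Fix $2\le a<n$. For $a\le j\le n$, let
$$\rho(j)=\log\frac{t_a}{t_j}-\frac1{a-1}.$$
Let $W=\max_j(n-j)\rho(j)\ge0$. Choose a maximizing $j$ and put $u=n-j$. If $u<24$, then $W\le24\log4<34$.

Otherwise let $m=\lceil u/4\rceil+1\le u/3$. Apply (2) to $A=[a]$ and $B=\{j+1,\dots,j+m\}$, with $p=t_a$, $q=t_{j+m}$ and $r=t_j$. We obtain
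$$\frac{2W}{u}-\frac4u\ \le\ 2\rho(j)-\frac1{m-1}\ \le\ \rho(j+m)\ \le\ \frac{W}{u-m}\ \le\ \frac{3W}{2u},$$
so $W\le8$.

Thus $W<34$ in both cases. Since $t_a-t_j\le4\log(t_a/t_j)$, there is an absolute constant $C_0$ with
$$0\le t_a-t_j\le C_0\Big(\frac1a+\frac1{n+1-j}\Big)\qquad(1\le a\le j\le n).\tag{4}$$
The cases $a=1$ and $j=n$ follow from $t_a-t_j\le3$.

*Step 2: a rank-two correction.* Let $h=\lceil n/2\rceil$. Put $b_j=0$ for $j\le h$ and $b_j=t_j-t_h$ for $j>h$. By (4),
$$|t_j-t_h|\le\frac{2C_0}{j}\quad(j\le h),\qquad|b_j|\le\frac{2C_0}{n+1-j}\quad(j\le n).$$
The matrix $R_{ij}=t_h+b_i+b_j$ has rank at most two. Write
$$R-M=t_h\,\mathrm{Id}+F+E,$$
where $F$ and $E$ are symmetric, $F_{jj}=2b_j$, $E_{jj}=0$, and
$$F_{ij}=R_{ij}-t_j,\qquad E_{ij}=t_j-M_{ij}\qquad(i<j).$$
For $i<j$, the entry $F_{ij}$ equals $t_h-t_j$ if $j\le h$, and equals $b_i$ otherwise. Its Frobenius norm therefore satisfies
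$$\|F\|_{\mathrm F}^2\le2\sum_{j\le h}j(t_j-t_h)^2+\sum_i\big(2(n-i)+4\big)b_i^2=O(\log n).$$

*Step 3: deleting the wide columns.* Let $g_j=t_{j-1}-t_j$, so that $|E_{ij}|\le g_j$ for $i<j$. Put $s=\lceil n^{1/4}\rceil$ and
$$U=\{j:\ s<j\le n-s,\ \ g_j\le n^{-1/2}\}.$$
By (4), $\sum_{s<j\le n-s}g_j\le2C_0/s$. Hence
$$n-|U|\le2s+\frac{2C_0\sqrt n}{s}=O(n^{1/4}).$$
The principal submatrix $E_U$ satisfies
$$\|E_U\|_{\mathrm F}^2\le2n\sum_{j\in U}g_j^2\le2\sqrt n\sum_{j\in U}g_j=O(n^{1/4}).$$

The kernel of $(R-M)_U$ is the eigenspace of $F_U+E_U$ for the eigenvalue $-t_h\le-1$. Its dimension is at most $\|F_U+E_U\|_{\mathrm F}^2=O(n^{1/4})$. Consequently,
$$d+4\ \ge\ \operatorname{rank}(R-M)_U\ \ge\ n-O(n^{1/4}).\qquad∎$$

Suppose points of $\mathbb H^d$ have spread vector $\beta$. The first $N-2$ of them have their distances ordered by columns, and they satisfy (3). Lemma 2 gives the lower bound for $\mathbb H$, and (T2) gives it for $\mathbb E$ and $\mathbb S$.

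Now suppose points of $\mathbb E^d$ have spread vector $\bar\alpha$. Every distance to $x_N$ is at most every distance among $x_1,\dots,x_{N-1}$. By the triangle inequality, the latter distances are within a factor $2$ of one another. After the map in (T2), Lemma 2 applies to these $N-1$ points. The spherical case follows because the inclusion $\mathbb S^d\subset\mathbb E^{d+1}$ preserves comparisons.

#### 6.3.2 A normal form for lists

Fix a spread vector $\alpha$, and let
$$P=\{n<N:\alpha_n<\alpha_{n+1}\}\cup\{N\}.$$
These are the numbers of indices covered by the nonempty initial segments of any list with spread vector $\alpha$. The least element of $P$ is $2$, and consecutive elements differ by one or two.

Call the pairs $e_p=\{p-1,p\}$, $p\in P$, *marked*, and all other pairs *ordinary*. A list on $[n]$ is *normal* if each $e_p$ with $p\le n$ is at position $\alpha_p$, and the ordinary pairs occur in nondecreasing order of column.

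**Lemma 3.** *(a) Given a normal list on $[n-1]$, insert $e_n$ at position $\alpha_n$ if $n\in P$, and then append the ordinary pairs of column $n$ in any order. The result is a normal list on $[n]$.*

*(b) Every normal list on $[N]$ has spread vector $\alpha$.*

*Proof.* (a) The insertion is possible because $\alpha_n\le\binom{n-1}2+1$. It moves no earlier marked pair, because $\alpha_p<\alpha_n$ whenever $p\in P$ and $p<n$.

(b) Let $p'<p$ be consecutive in $P\cup\{0\}$. In a list with spread vector $\alpha$, the first $\alpha_p-1$ pairs cover exactly $p'$ indices. Hence $\alpha_p-1\le\binom{p'}2$.

In a normal list, the marked pairs before position $\alpha_p$ are exactly the marked pairs inside $[p']$, and they cover $[p']$. By the inequality above, the ordinary pairs before that position are no more numerous than the ordinary pairs inside $[p']$. Since ordinary pairs are ordered by column, they all lie inside $[p']$.

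Thus the first $\alpha_p-1$ pairs cover $[p']$, and the first $\alpha_p$ pairs cover $[p]$. For $p'<n\le p$, the $n$-th spread is therefore $\alpha_p=\alpha_n$. ∎

#### 6.3.3 Upper bound

Set
$$s=\lfloor N^{1/4}/13\rfloor,\qquad m=N-s,\qquad\gamma=2/\sqrt N,\qquad g=10\gamma,\qquad\kappa=2sg.$$
Then $s\kappa\le40/169<1/4$. We strictly realize a normal list in $\mathbb R^m$. By Lemma 3 and (T1), this suffices.

Take a normal list on $[m]$. Form the symmetric matrix with unit diagonal and with entry $\delta r$ at the pair in position $r$. For small $\delta>0$ it is positive definite. The columns $x_1,\dots,x_m$ of its square root are unit vectors that strictly realize the list. Choose $\delta$ so small that each $x_i$ is within $1/(2\sqrt N)$ of the $i$-th standard basis vector, and $|\langle x_i,x_l\rangle|<\gamma$ for $i\ne l$. If $s=0$, we are done.

Otherwise put $y_0=x_m$. We add the points $y_j=x_{m+j}$, $1\le j\le s$, while maintaining three conditions:

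1. The Gram matrix of $y_0,\dots,y_j$ differs from the identity by less than $\kappa$ in each entry.
2. $|\langle y_l,x_i\rangle|<2\gamma$ for all $l\le j$ and $i<m$.
3. The points strictly realize a normal list on $[m+j]$, with all squared distances in $(2-jg-g/2,\ 2+g/2)$.

They hold for $j=0$. Suppose they hold for $j-1$.

*Target distances.* Put $\theta_l=2-jg$ for $0\le l<j$, with one exception. If $m+j\in P$, choose $\theta_{j-1}\in(2-jg+g/2,\ 2+g/2)$ to be different from all existing squared distances and smaller than exactly $\alpha_{m+j}-1$ of them. Condition 3 makes this possible.

We seek $y_j$ with $\|y_j\|^2=1-jg$ and $\|y_j-y_l\|^2=\theta_l$. This prescribes the inner products
$$z_l=\langle y_j,y_l\rangle=\tfrac12\big[(\|y_l\|^2-1)+(2-jg-\theta_l)\big].$$
Both terms in the brackets have absolute value below $\kappa$, so $|z_l|<\kappa$.

*The component in the span of the earlier $y_l$.* Let $\Gamma$ be the Gram matrix of $y_0,\dots,y_{j-1}$. As an operator on $\ell_1$, the matrix $\Gamma-\mathrm{Id}$ has norm at most $s\kappa<1/4$. Hence $c=\Gamma^{-1}z$ satisfies $\|c\|_1\le\frac43s\kappa<\frac13$. The vector $v=\sum_lc_ly_l$ has $\langle v,y_l\rangle=z_l$, and
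$$\|v\|^2=\langle c,z\rangle\le\kappa/3<1-jg.$$

*The orthogonal component.* A vertex of the polytope $[-1,1]^m\cap\{y_0,\dots,y_{j-1}\}^\perp$ has at least $m-j\ge N/2$ coordinates equal to $\pm1$. Normalizing it gives a unit vector $h$, orthogonal to $y_0,\dots,y_{j-1}$, with $\|h\|_\infty\le\sqrt{2/N}$. Thus
$$|\langle h,x_i\rangle|\le\frac{\sqrt2+1/2}{\sqrt N}<\gamma\qquad(i<m).$$

Define
$$y_j=v+\sqrt{1-jg-\|v\|^2}\;h.$$
This vector has the prescribed norm and inner products, so condition 1 holds. For $i<m$,
$$|\langle y_j,x_i\rangle|\le2\gamma\|c\|_1+\gamma<2\gamma,$$
which is condition 2.

It follows that every ordinary pair in the new column has squared length within $4\gamma<g/2$ of $2-jg$. These pairs are shorter than all earlier pairs. They are also shorter than the new marked pair, if there is one, and that pair has its required rank.

All the inequalities to be maintained are strict. A small generic perturbation of $y_j$ preserves them and removes the remaining ties. Lemma 3(a) now gives condition 3, completing the induction. ∎

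### 6.4 Proof of Theorem 3

#### 6.4.1 Lower bound

Let $10\le k\le\frac12\log_2N$. Partition $[N-2]$ into consecutive intervals $A_0,\dots,A_{k-2}$, all of size $2^k$ except $A_1$. Then $n=|A_1|\ge N-k2^k\ge N/2$. Prescribe the values of $\beta$ on the $k$ indices
$$I=\{\min A_1,\dots,\min A_{k-2},\ N-1,\ N\}.$$

Consider points of $\mathbb H^d$ with these spreads. Let $t_j$ be the least off-diagonal entry of $M$ on $A_0\cup\dots\cup A_j$. For $j\ge1$, a pair whose larger index is in $A_j$ has its entry in $[t_j,t_{j-1}]$. Put $\sigma_j=\log(t_0/t_j)$. By (3), $\sigma_{k-2}\le\log4$.

Let $\delta=2/(2^k-1)$. Applying (2) to $A_0$ and $A_j$ gives
$$\sigma_j-\delta\ge2(\sigma_{j-1}-\delta)\qquad(2\le j\le k-2).$$
Therefore
$$\sigma_1\le\delta+2^{3-k}\log4\le2^{4-k}=:\varepsilon.$$
With $t=t_0$, the off-diagonal entries of $M$ on $A_1$ lie in $[(1-\varepsilon)t,t]$. Note that $1/n\le\varepsilon\le1/64$.

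For the rest of this argument, restrict all indices to $A_1$. Let $m_i$ be the average of row $i$ of $M$, let $\bar m$ be the average of the $m_i$, and put $\delta_i=m_i-\bar m$. Then $m_i,\bar m\in[(1-2\varepsilon)t,t]$ and $|\delta_i|\le2\varepsilon t$.

The average $\bar x$ of the points satisfies $[x_i,\bar x]=1+m_i$ and $[\bar x,\bar x]=1+\bar m$. Let $u_i$ be the projection of $x_i$ onto $\bar x^\perp$, which is a $d$-dimensional Euclidean space under $-[\cdot,\cdot]$. Then
$$u_i\cdot u_j=\frac{(1+m_i)(1+m_j)}{1+\bar m}-1-M_{ij}=\bar m-M_{ij}+\delta_i+\delta_j+\frac{\delta_i\delta_j}{1+\bar m}.$$
The last term has absolute value at most $4\varepsilon^2t/(1-2\varepsilon)\le\varepsilon t$. Hence $|u_i\cdot u_j|\le7\varepsilon t$ for $i\ne j$, while $\|u_i\|^2\ge(1-6\varepsilon)t$.

After normalization, the inner products are at most $8\varepsilon=2^{7-k}$ in absolute value. Thus $d\ge\mu(\lceil N/2\rceil,2^{7-k})$. By (T2), the other geometries lose at most one dimension.

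#### 6.4.2 Upper bound

Fix $\alpha$ and a nonempty $I$ with $|I|\le k$. Take the normal list in which the ordinary pairs $\{i,j\}$ of each column $j$ occur in increasing order of $i$. The pairs at positions $\alpha_n$, $n\in I$, are marked. Call them $f_1,\dots,f_k$ in list order, decreasing $k$ if there are fewer.

It suffices to find Euclidean points for which each $f_r$ compares strictly with every other pair as it does in the list. For $n\in I$, the sets of the first $\alpha_n-1$ and first $\alpha_n$ pairs are then unchanged, and so is the $n$-th spread.

*Step 1: scores for ordinary pairs.* We assign scores of size $O(2^k)$, with larger scores representing shorter distances.

For an ordinary pair $e$, let $\lambda(e)$ count the $f_r$ that precede it. For $j\ge3$, the pair $\{1,j\}$ is ordinary; put $\ell_j=\lambda(\{1,j\})$. Define a strictly upper triangular matrix $Z$ by
$$z_{ij}=\lambda(\{i,j\})-\ell_j\qquad\text{for ordinary pairs with }i<j,$$
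with zeros elsewhere. Since $\lambda$ is nondecreasing along the list,
$$z_{ij}\ge0,\qquad\sum_j\max_iz_{ij}\le k.\tag{5}$$

Call column $j$ *split* if some $z_{ij}>0$. In that case, let $\{q_j,j\}$ be its last ordinary pair with $z_{q_jj}=0$. Put $B_\ell=2^\ell-1$, so that
$$B_{\ell+z}\ge2B_\ell+z\qquad(z\ge1).\tag{6}$$
Define $u_1=u_2=0$ and, for $j\ge3$,
$$u_j=\begin{cases}B_{\ell_j}&\text{if column }j\text{ is not split},\\2B_{\ell_j}-u_{q_j}&\text{if it is split}.\end{cases}$$
If column $i$ is split, then $\ell_j>\ell_i$ for all $j>i$. Induction therefore gives
$$0\le u_i\le B_{\ell_j}\le u_j\le2B_{\ell_j}\qquad(i<j,\ j\ge3).$$

Give an ordinary pair $e=\{i,j\}$, $i<j$, the score $v(e)=u_i+u_j+z_{ij}$. Since $u$ is nondecreasing,
$$\begin{aligned}B_{\ell_j}&\le v(e)\le2B_{\ell_j}&&\text{if }z_{ij}=0,\\2B_{\ell_j}+z_{ij}&\le v(e)\le3B_{\ell_j}+z_{ij}&&\text{if }z_{ij}\ge1.\end{aligned}$$
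By (6), $\lambda(e)\le v(e)\le2B_{\lambda(e)}$ in both cases. We claim that for ordinary pairs
$$\lambda(e')<\lambda(e)\quad\Longrightarrow\quad v(e')-\lambda(e')\le v(e)-\lambda(e).\tag{7}$$
Within a column, this follows from the monotonicity of $u$. Otherwise $e'$ is in an earlier column than $e=\{i,j\}$, so $\lambda(e')\le\ell_j$.

- If $\lambda(e')=\ell_j$, then $z_{ij}\ge1$ and $v(e)\ge2B_{\ell_j}+z_{ij}\ge v(e')+z_{ij}$.
- If $\lambda(e')<\ell_j$, then (6) gives $v(e)\ge B_{\ell_j}+z_{ij}\ge v(e')+\ell_j-\lambda(e')+z_{ij}$.

This proves (7).

*Step 2: scores for marked pairs.* For $0\le r\le k$, put
$$T_r=r-\tfrac12+\max\big(\{0\}\cup\{v(e)-\lambda(e):e\text{ ordinary},\ \lambda(e)<r\}\big).$$
Then $T_{r+1}\ge T_r+1$. Give $f_r$ the score $T_r$. Give any other marked pair the score $T_r+\frac12$, where $r$ is the number of $f$'s preceding it.

By (7), every pair before $f_r$ has score at most $T_r-\frac12$, and every pair after it has score at least $T_r+\frac12$. All scores lie in $[0,2^{k+2}]$, and all $u_i$ lie in $[0,2^{k+1}]$.

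*Step 3: vectors of bounded $\ell_1$ norm.* Let $\varepsilon=2^{-k-4}$. Define a symmetric tridiagonal matrix $H$ by
$$H_{ii}=\tfrac12-\varepsilon u_i,\qquad H_{p-1,p}=\tfrac\varepsilon2\big(v(e_p)-u_{p-1}-u_p\big)\quad(p\in P),$$
with all unspecified entries zero. Its diagonal entries lie in $[\frac38,\frac12]$, and its off-diagonal entries have absolute value at most $\frac18$. Write $h_i=H_{i,i+1}$, with $h_0=h_N=0$.

Let $a_i,b_i,c_i$, $i\in[N]$, be an orthonormal basis of $\mathbb R^{3N}$, and set $c_0=0$. Define
$$\xi_i=\frac{a_i+\varepsilon\sum_jz_{ij}a_j}{\sqrt2}+\sqrt{H_{ii}-|h_{i-1}|-|h_i|}\;b_i+\sqrt{|h_i|}\;c_i+\operatorname{sgn}(h_{i-1})\sqrt{|h_{i-1}|}\;c_{i-1}.$$
The Gram matrix of these vectors is $\frac12(\mathrm{Id}+\varepsilon Z)(\mathrm{Id}+\varepsilon Z)^{\mathsf T}+H$. Writing $Z_i$ for row $i$ of $Z$, we obtain for every pair
$$\|\xi_i-\xi_j\|^2=2-\varepsilon\,v(\{i,j\})+\tfrac{\varepsilon^2}2\|Z_i-Z_j\|^2.$$
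By (5), the last term is at most $\varepsilon^2k^2/2<\varepsilon/16$. Also by (5), the coefficient vector of each $\xi_i$ has $\ell_1$ norm less than $3$.

Now replace the basis by $3N$ unit vectors in dimension $\mu(3N,\eta)$ whose inner products are at most $\eta=\varepsilon/256=2^{-k-12}$ in absolute value. Each squared distance changes by at most $36\eta$. It therefore differs from $2-\varepsilon v(e)$ by less than
$$\frac\varepsilon{16}+\frac{36\varepsilon}{256}<\frac\varepsilon4.$$
The score of $f_r$ differs from every other score by at least $\frac12$, so all the required comparisons hold strictly. A generic perturbation and (T1) give $D_{\mathbb G}(N,k)\le\mu(3N,2^{-k-12})$.

#### 6.4.3 Explicit estimates

Random sign vectors and Hoeffding's inequality give $\mu(n,\eta)\le\lceil4\eta^{-2}\log n\rceil$. This yields $D_{\mathbb G}(N,k)=O(4^k\log N)$.

Alon [10] proved that there is an absolute $c_1>0$ with the following property. If $n^{-1/2}\le\eta\le\frac18$, then every real $n\times n$ matrix with unit diagonal and off-diagonal entries at most $\eta$ in absolute value has rank at least
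$$\frac{c_1\log n}{\eta^2\log(1/\eta)}.$$
For $10\le k\le\frac12\log_2N$, this applies to Gram matrices with $n=\lceil N/2\rceil$ and $\eta=2^{7-k}$. It gives $D_{\mathbb G}(N,k)=\Omega(4^k\log N/k)$.

For $2\le k<10$, prescribe only $\beta_{N-1}$ and $\beta_N$. Theorem 1, the bound $\tau_m\le3^m$, and (T2) give $D_{\mathbb G}(N,k)\ge\log_3(N-2)$, which has the required order. ∎
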